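# Fully Polynomial Approximation of Fixed-Charge Flows with a Fixed Number of Terminals: A Dichotomy for Minor-Closed Classes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Lot-sizing with supplier selection can be written as a flow problem with one source and one sink, and it has a fully polynomial time approximation scheme. We ask which other networks admit such a scheme. We consider single-commodity integer flows with arbitrary capacities, nonnegative nondecreasing arc costs, and a fixed number of sources and sinks. We give a scheme for every minor-closed class of graphs that omits some $K_{3,r}$ and some double fan. On every other minor-closed class there is none unless P = NP.

## 1 Introduction

Capacitated lot-sizing is NP-hard, Florian *et al.* (1980), but Van Hoesel and Wagelmans (2001) found a fully polynomial time approximation scheme (FPTAS) for it. Klabjan (2008) extended the scheme to lot-sizing with supplier selection (LSSS), where each production lot is bought from capacitated suppliers with fixed costs. He placed LSSS between the single-stage and the two-stage model. This raises the question of how complicated a supply network can become before the FPTAS is lost.

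We study this question for the following model. Let $G=(V,E)$ be a loopless directed graph with $m$ arcs, possibly parallel. The *monotone flow problem* (MF) reads

$$\begin{aligned}
\min \sum_{e\in E} c_e(x_e)&\\
\sum_{e\text{ leaving }v}x_e-\sum_{e\text{ entering }v}x_e&=b_v && v\in V\\
0\le x_e\le u_e,\quad x_e&\text{ integer} && e\in E.
\end{aligned}$$

The capacities $u$ and the supplies $b$ are integers encoded in binary. We make two assumptions.

**Assumption A1.** *Every $c_e$ is integer valued, nondecreasing, and computable in polynomial time, and $c_e(0)=0$.*

**Assumption A2.** *We have $b_v=0$ outside a set $T$ of at most $p$ nodes, called terminals.*

Fixed-charge flow is the case in which $c_e$ is a set-up cost plus a linear cost. With two terminals, MF contains the minimum edge-cost flow problem of Garey and Johnson (1979). It also contains LSSS, even though LSSS has a demand in every period (Section 3.4).

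Graph-theoretic terms such as minor and connected refer to the underlying simple undirected graph. Minor-closed classes are the natural setting, since zero capacity simulates deletion and two opposite free arcs simulate contraction. The *double fan* $DF_r$ consists of a path on $r$ nodes and two further nodes, each adjacent to every node of the path.

**Theorem 1.** *Fix a minor-closed class $\mathcal G$ and $p\ge2$, and consider MF on graphs in $\mathcal G$ under Assumptions A1 and A2.*

*(a) If for some $r$ the class contains neither $K_{3,r}$ nor $DF_r$, then there is an FPTAS.*

*(b) Otherwise there is no FPTAS unless P = NP. This holds even for acyclic networks with one source, one sink, set-up costs 0 or 1, and no variable costs.*

Part (a) covers all graphs of treewidth two, with the terminals placed anywhere, and all graphs without a $K_{2,r}$ minor for fixed $r$. The scheme is deterministic and meets all capacities and demands exactly. The degree of its running time depends on $r$ and $p$ and is very large, so it is not meant for computation.

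The algorithm first collapses subnetworks that meet the rest of the network in two nodes. We prove that what remains can be assembled, in a bounded number of rounds, from unions of two pieces and from arbitrarily long chains of pieces linked through pairs of nodes. We then show that polynomially many capacity choices for a chain serve all of its exponentially many boundary flows.

The closest earlier results concern particular networks. Chubanov *et al.* (2006) give an FPTAS for lot-sizing with monotone costs. Schwarz and Krumke (1998) and Krumke *et al.* (1999) give approximation schemes for flow improvement and fixed-cost flow on two-terminal series-parallel graphs. Carr *et al.* (2000) treat capacitated network design on series-parallel and outerplanar graphs. Exact algorithms on trees, Angulo and Van Vyve (2017), and on capacitated grids, Ahmed *et al.* (2016), are pseudo-polynomial or need few distinct capacities. We follow Van Hoesel and Wagelmans (2001) and Klabjan (2008) in indexing states by budget, and Klabjan in treating a solved subproblem as one cost function. Our decomposition is related in spirit to Ding's (2017) description of graphs without a large $K_{2,r}$ minor, but it applies to a larger class and does not use his theorem.

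Section 2 proves part (b) of Theorem 1 and Section 3 proves part (a).

## 2 Two Families of Hard Networks

The first reduction is the standard one for fixed-charge transportation with two destinations. An arc is *charged* if it costs 1 whenever its flow is positive, and *free* if it costs nothing.

**Proposition 1.** *MF with one source, one sink, and only charged and free arcs is NP-hard on subgraphs of the graphs $K_{3,r}$.*

*Proof.* Let $k_1,\dots,k_n$ be an instance of Partition with sum $2A$. For each $i$ take a free arc $(s,v_i)$ and charged arcs $(v_i,a)$ and $(v_i,a')$, all of capacity $k_i$. Add free arcs $(a,t)$ and $(a',t)$ of capacity $A$, and send $2A$ units from $s$ to $t$. The graph is a subgraph of $K_{3,n+1}$.

All free arcs must be saturated. Hence the cost is at least $n$, and it equals $n$ exactly when no $v_i$ splits its flow. This is possible if and only if some subset of the $k_i$ sums to $A$. □

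**Proposition 2.** *The same problem is NP-hard on subgraphs of double fans.*

*Proof.* Given $k_1,\dots,k_{2n}$ with sum $2A$, it is NP-hard to decide whether exactly $n$ of them sum to $A$, Garey and Johnson (1979). With $g_i=nk_i-A$, we ask for $n$ indices whose $g_i$ sum to zero. Let $R=\sum_i|g_i|$ and $M=3R+1$.

Take a directed path $v_0,\dots,v_{2n+1}$ of free arcs of capacity $2R$, and free arcs $(s,v_0)$ and $(v_{2n+1},t)$ of capacity $R$. For $1\le i\le 2n$ add charged arcs $(s,v_i)$ of capacity $M+g_i$ and $(v_i,t)$ of capacity $M-g_i$. We send $nM+R$ units, which is feasible when all arcs are used.

Given $n$ indices with sum zero, saturate their charged arcs and $(s,v_0)$. Each path arc then carries $R$ plus a partial sum of the chosen $g_i$. The flow is feasible and costs $2n$.

Conversely, take a flow of cost at most $2n$. Let $S$ and $S'$ index the used charged arcs at $s$ and at $t$. Since $M>R$, both sets have at least $n$ elements, and hence exactly $n$. The cuts at $s$ and $t$ give $\sum_S g_i\ge0\ge\sum_{S'}g_i$. If $i\in S\setminus S'$, then $(s,v_i)$ carries at most $2R$ units. This implies $nM\le(n-1)M+3R$, which is false. Thus $S=S'$ and $\sum_Sg_i=0$. □

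A class that violates the condition in Theorem 1(a) contains every $K_{3,r}$ or every $DF_r$. An FPTAS with $\epsilon=1/(2n+1)$ would decide the corresponding instances above. This proves Theorem 1(b).

## 3 A Fully Polynomial Time Approximation Scheme

From now on $r$ and $p$ are fixed, and $G$ has neither $K_{3,r}$ nor $DF_r$ as a minor. *Bounded* means bounded by a function of $r$ and $p$. The scheme follows by rounding from an exact result.

**Theorem 2.** *Given such a graph, an instance of MF on it satisfying A1 and A2, and an integer $B\ge0$, we can find an optimal flow or conclude that no feasible flow costs at most $B$. The running time is polynomial in the input size and $B$.*

For $j=0,\dots,B$ we compute $u_e(j)=\max\{x\le u_e: c_e(x)\le j\}$ by bisection. For $F\subseteq E$, let $V(F)$ be the set of ends of arcs in $F$. The *boundary* $\partial F$ consists of the nodes of $V(F)$ that are terminals or are incident with an arc outside $F$. A *flow on $F$* is an integer vector $0\le x\le u$, indexed by $F$, whose net outflow is zero at every node outside $\partial F$.

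A *design* for $F$ gives each $e\in F$ a level $j_e\in\{0,\dots,B\}$. Its *price* is $\sum_ej_e$. It *carries* a vector $z$ if some integer $x$ with $0\le x_e\le u_e(j_e)$ has net outflow vector $z$. Such an $x$ costs no more than the price.

**Definition 1.** *A family of designs for $F$ is complete if, for every flow $x$ on $F$ of cost at most $B$, some member carries the net outflow vector of $x$ and has price at most the cost of $x$.*

A single arc has a complete family of size $B+1$. The product of complete families for two disjoint sets is complete for their union. Products can be taken only a bounded number of times, so we need an operation that joins many sets at once.

**Definition 2.** *Let $F$ be the disjoint union of $F_1,\dots,F_n$. It is a chain of these parts if there are sets $Z_0,\dots,Z_n$ of at most two nodes each such that $\partial F\subseteq Z_0\cup Z_n$ and, for every $l$,*

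$$\bigl(Z_0\cup V(F_1\cup\dots\cup F_l)\bigr)\cap\bigl(V(F_{l+1}\cup\dots\cup F_n)\cup Z_n\bigr)\subseteq Z_l. \tag{1}$$

### 3.1 Complete Families for Chains

**Proposition 3.** *Given a chain and complete families for its parts, we can compute a complete family for the chain in time polynomial in the input size, $B$, and the total size of the given families.*

#### 3.1.1 The Dynamic Program

We first solve two multi-criteria path problems. Consider an acyclic digraph with $N$ nodes, integer arc lengths, and integer labels $\alpha(q),\beta(q),\gamma(q)$ on each node $q$. For a directed path $\pi$, let $L(\pi)$ be its length and $\pi[q,q']$ its subpath from $q$ to $q'$. A dot stands for an end of $\pi$. Taking minima over nodes of $\pi$, define

$$\begin{aligned}
L_\alpha(\pi)&=\min_q\{\alpha(q)+L(\pi[q,\cdot])\},\\
L^\gamma(\pi)&=\min_q\{L(\pi[\cdot,q])+\gamma(q)\},\\
L_\alpha^\gamma(\pi)&=\min_{q\text{ not after }q'}\{\alpha(q)+L(\pi[q,q'])+\gamma(q')\},
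\end{aligned}$$

and define $L_\beta$ like $L_\alpha$. For a concatenation $\sigma\tau$ we have

$$\begin{aligned}
L_\alpha(\sigma\tau)&=\min\{L_\alpha(\sigma)+L(\tau),\,L_\alpha(\tau)\},\\
L^\gamma(\sigma\tau)&=\min\{L^\gamma(\sigma),\,L(\sigma)+L^\gamma(\tau)\},\\
L_\alpha^\gamma(\sigma\tau)&=\min\{L_\alpha^\gamma(\sigma),\,L_\alpha^\gamma(\tau),\,L_\alpha(\sigma)+L^\gamma(\tau)\}.
\end{aligned}\tag{2}$$

The *high vector* of a path is $(L,L_\alpha,L_\beta)$, and its *low vector* is $(L,L_\alpha,L^\gamma,L_\alpha^\gamma)$. For either kind of vector, a path *dominates* another with the same ends if its vector is componentwise at least as large. A path is *maximal* if no path with a different vector dominates it.

**Lemma 1.** *The paths between two given nodes have at most $N^2$ maximal high vectors and at most $N^8$ maximal low vectors. One path for each can be found in polynomial time.*

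*Proof.* Consider high vectors first. Let $\pi,\pi'$ be maximal paths with the same ends, and let $q_1$ be their first node. Suppose that both attain $L_\alpha$ at $q_2$ and $L_\beta$ at $q_3$. We show that their vectors agree, which gives the bound $N^2$.

The $i$th coordinates differ by $\delta_i=L(\pi'[q_i,\cdot])-L(\pi[q_i,\cdot])$. If all $\delta_i$ are equal, then they are zero by maximality. Otherwise, after exchanging $\pi$ and $\pi'$ if needed, $\delta_1>\delta_j=\min_i\delta_i$ for some $j$. Follow $\pi'$ up to $q_j$ and $\pi$ afterwards. In the minimum defining coordinate $i\in\{2,3\}$ of this path, each term is a term for $\pi$, or a term for $\pi'$ reduced by $\delta_j\le\delta_i$. The length is $L(\pi)+\delta_1-\delta_j>L(\pi)$. This contradicts the maximality of $\pi$.

Now let $\pi$ be maximal for low vectors. By (2), no subpath of $\pi$ is dominated by a strictly longer path.

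Let $L_\alpha^\gamma(\pi)$ be attained at $q,q'$, and put $\sigma=\pi[q,q']$. Then $L_\alpha^\gamma(\pi)=L_\alpha^\gamma(\sigma)=\alpha(q)+L(\sigma)+\gamma(q')$. Every path $\tau$ from $q$ to $q'$ satisfies

$$L_\alpha^\gamma(\tau)\le\min\{\alpha(q)+L(\tau)+\gamma(q'),\ L_\alpha(\tau)+\gamma(q'),\ \alpha(q)+L^\gamma(\tau)\}.$$

If $L_\alpha^\gamma(\tau)>L_\alpha^\gamma(\sigma)$, then $\tau$ exceeds $\sigma$ in all four coordinates, which is impossible. Hence $L_\alpha^\gamma(\pi)=\max_\tau L_\alpha^\gamma(\tau)$. Thus $L_\alpha^\gamma$ takes at most $N^2$ values on maximal paths, whatever their ends.

Next let $L_\alpha(\pi)$ be attained at $q$, and put $\sigma=\pi[q,\cdot]$. Every later node $q'$ has $\alpha(q')\ge\alpha(q)+L(\pi[q,q'])$. Therefore

$$L_\alpha(\pi)=L_\alpha(\sigma)=\alpha(q)+L(\sigma),\qquad L_\alpha^\gamma(\sigma)=\alpha(q)+L^\gamma(\sigma).$$

Every path $\tau$ with the ends of $\sigma$ has $L_\alpha(\tau)\le\alpha(q)+L(\tau)$ and $L_\alpha^\gamma(\tau)\le\alpha(q)+L^\gamma(\tau)$. If $L_\alpha^\gamma(\tau)\ge L_\alpha^\gamma(\sigma)$ and $L_\alpha(\tau)>L_\alpha(\sigma)$, then $\tau$ dominates $\sigma$ and is longer, which is impossible. Choosing a maximal path $\tau_0$ that dominates $\sigma$, we obtain

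$$L_\alpha(\pi)=\max\{L_\alpha(\tau):L_\alpha^\gamma(\tau)\ge L_\alpha^\gamma(\tau_0)\}.$$

For given ends of $\pi$, this leaves at most $N\cdot N^2$ values of $L_\alpha(\pi)$. Reversing the digraph gives the same bound for $L^\gamma(\pi)$. Three coordinates of a maximal vector determine the fourth, so there are at most $N^8$ such vectors.

To find the paths, fix the first node and scan the nodes in topological order. At each node, extend the paths stored at its predecessors and keep one path for each maximal vector. This is correct by (2). □

#### 3.1.2 The Shape of a Flow on a Chain

Add new isolated nodes so that every $Z_l$ has exactly two elements. Take a flow on $F$ of cost at most $B$, with net outflow vector $z$. Let $\varphi_0$ equal $z$ on $Z_0$ and zero elsewhere. Define $\varphi_l$ so that $\varphi_{l-1}-\varphi_l$ is the net outflow vector on $F_l$. Then $z=\varphi_0-\varphi_n$, and $\varphi_n$ is supported on $Z_n$. By (1), every $\varphi_l$ is supported on $Z_l$. Its entries have absolute value at most $M=2\sum_eu_e$, and their sum $\lambda$ does not depend on $l$.

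We assume $\lambda\ge0$. Negative $\lambda$ is handled by running the whole construction again with the parts in reverse order, which negates the $\varphi_l$. Call a node of $Z_l$ with the larger entry its *leader*, and let $h_l$ be that entry. Thus $2h_l\ge\lambda$.

An *option* for step $l$ consists of a design from the given family for $F_l$ and a choice of leaders in $Z_{l-1}$ and $Z_l$. To describe what an option carries, attach new nodes $1,2$ to the leader and the other node of $Z_{l-1}$, and new nodes $3,4$ likewise to $Z_l$. Each is attached by two opposite arcs of capacity $M$. Writing $x=h_{l-1}$ and $y=h_l$, give the four nodes the supplies $x$, $\lambda-x$, $-y$, $y-\lambda$.

For $S\subseteq\{1,2,3,4\}$, let $\kappa(S)$ be the minimum capacity of a cut from $S$ to the other new nodes. The function $\kappa$ is nonnegative and submodular. By Gale (1957), the supplies can be routed if and only if each $S$ has total supply at most $\kappa(S)$. When $2x,2y\ge\lambda\ge0$, four of the fourteen conditions have a nonpositive left side. The other ten have the form

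$$\begin{gathered}
\lambda\le a_0,\\
x\le a_1,\qquad x-\lambda\le a_2,\qquad \lambda-x\le a_3,\\
y\le a_4,\qquad y-\lambda\le a_5,\qquad \lambda-y\le a_6,\\
x+y-\lambda\le a_7,\qquad y-x\le d,\qquad x-y\le d',
\end{gathered}\tag{3}$$

with nonnegative integer constants that depend on the option. Submodularity for $\{2,4\},\{1,4\}$ and for $\{1,3\},\{1,4\}$ gives

$$a_4+a_5\le d+a_7,\qquad a_1+a_2\le d'+a_7. \tag{4}$$

Conditions (3) and (4) keep their form when $x$ and $y$ are exchanged. Let $\Gamma$ consist of 0 and all nonnegative numbers among $a_0,\dots,a_7$, $a_4-d$, $a_1-d'$, over all options for all steps.

By completeness there are options, with the leaders chosen above, for which our sequence $h$ satisfies (3) and whose total price is at most the cost of the flow. Fix these options, as well as $\lambda$, $h_0$ and $h_n$. Among integer sequences satisfying (3) and $2h_l\ge\lambda$, replace $h$ by one with the smallest sum, and change the $\varphi_l$ accordingly. The vector $z$ is unchanged.

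Call $l$ a *stop* if $l\in\{0,n\}$ or $\lambda-h_l\in\Gamma$. A run of consecutive steps is

- *flat* if $y=x$ in every step,
- *rising* if $y-x=d$ in every step,
- *falling* if $x-y=d'$ in every step.

A rising or falling run is *low* if all its values $h_l$ are at most $\lambda$, and *high* if all are at least $\lambda$.

**Claim 1.** *The steps between two consecutive stops can be divided into at most nine pieces. Each piece is a single step, a flat run, or a rising or falling run that is low or high.*

*Proof.* Let $i<j$ be consecutive stops, and suppose that $h_l>h_{l-1}$ with $i<l\le j$. We show that steps $l+1,\dots,j$ form a rising run. If not, let $k$ be the first of them with $y-x<d$, and decrease $h_l,\dots,h_{k-1}$ by one.

These values remain at least $h_{l-1}$. Hence they remain at least $\lambda/2$, and step $l$ still satisfies $x-y\le d'$. None of the changed positions is a stop, so the constraints with $a_3$ and $a_6$ had slack there. Step $k$ had slack in $y-x\le d$. No other left side in (3) increases. This contradicts the choice of $h$.

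Symmetrically, if $h_l<h_{l-1}$, then steps $i+1,\dots,l-1$ form a falling run. Apply these facts to the last strict decrease and the first strict increase. The steps consist of a falling run, one step, a flat run, one step, and a rising run, any of which may be absent. Each of the two outer runs is monotone, so it divides into a low run, a high run, and at most one step between them. □

#### 3.1.3 Construction of the Family

**Claim 2.** *For all $i<j$ and each kind of piece in Claim 1, we can compute in polynomial time a family of designs for $F_{i+1}\cup\dots\cup F_j$ with the following property. Whenever steps $i+1,\dots,j$ form a piece of that kind, some member carries $\varphi_i-\varphi_j$ and has price at most that of the piece.*

*Proof.* For a single step we use the given family.

For flat runs, enumerate the end leaders and all $(\theta_0,\dots,\theta_7)\in\Gamma^8$. Keep the options with $a_k\ge\theta_k$ for every $k$. A shortest path computation gives a cheapest sequence of them with matching leaders. If each $\theta_k$ is the minimum of $a_k$ along a given flat run, then this sequence is no more expensive and satisfies (3) with the same $h$.

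Falling runs are symmetric to rising runs, so it remains to treat the latter. We build an acyclic digraph. A node records a position $l$, a leader in $Z_l$, an accumulated price in $\{0,\dots,B\}$, and numbers $\theta,\alpha,\beta,\gamma\in\Gamma$. It stands for the bounds

$$\lambda\le\theta,\qquad h_l\le\alpha,\qquad h_l-\lambda\le\beta,\qquad\lambda-h_l\le\gamma. \tag{5}$$

Consider a node at position $l-1$ with numbers $\theta,\alpha,\beta,\gamma$ and a node at position $l$ with numbers $\theta,\alpha',\beta',\gamma'$. An option for step $l$ gives an arc of length $d$ between them if the leaders match, the accumulated price increases by the price of the option, and

$$\begin{gathered}
\theta\le a_0,\qquad\alpha\le\min\{a_1,a_4-d\},\qquad\beta\le a_2,\qquad\gamma\le a_3,\\
\alpha\le\alpha'\le a_4,\qquad\beta\le\beta'\le a_5,\qquad\gamma'\le\min\{\gamma,a_6\}.
\end{gathered}$$

Suppose a sequence satisfies (5) at every node of a path and $0\le y-x\le d$ on every arc. Then it satisfies (3). Only the constraint with $a_7$ needs an argument, and (4) gives

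$$x+(y-\lambda)\le(a_4-d)+a_5\le a_7.$$

Our family consists of the designs of the paths supplied by Lemma 1, for both kinds of vector and all end nodes at positions $i$ and $j$.

Take a rising run from $X=h_i$ to $Y=h_j$. Round $\lambda$, $h_l$, $h_l-\lambda$ and $\lambda-h_l$ up to elements of $\Gamma$. This yields a path $\pi$, because $h$ is nondecreasing and $x=y-d\le a_4-d$ in every step. Every path with the same ends has the same price. Along any path, $\alpha$ and $\beta$ are nondecreasing and $\gamma$ is nonincreasing.

*Case 1. The run is high.* By (5), $\pi$ satisfies

$$Y-X\le L,\qquad Y\le L_\alpha,\qquad Y-\lambda\le L_\beta.$$

So does a stored path $\tau$ that dominates it. Let $q_l$ be the node of $\tau$ at position $l$, and set

$$h'_l=\max\{X,\ Y-L(\tau[q_l,\cdot])\}.$$

This sequence goes from $X$ to $Y$ with increments in $[0,d]$. The term $X$ obeys the bounds with $\alpha$ and $\beta$ at the first node, and hence at every node. The second term obeys them by the inequalities for $L_\alpha$ and $L_\beta$. Finally, $\lambda-h'_l\le0\le\gamma(q_l)$.

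*Case 2. The run is low.* Now $\pi$, and hence a stored path $\tau$ with nodes $q_l$, satisfies

$$Y-X\le L,\qquad Y\le L_\alpha,\qquad\lambda-X\le L^\gamma,\qquad\lambda\le L_\alpha^\gamma.$$

Set $h'_i=X$ and $h'_l=\min\{Y,\alpha(q_l),h'_{l-1}+d\}$, where $d$ is the length of the arc of $\tau$ into $q_l$. The increments lie in $[0,d]$, and

$$h'_l=\min\{Y,\ X+L(\tau[\cdot,q_l]),\ L_\alpha(\tau[\cdot,q_l])\}.$$

The first two inequalities give $h'_j=Y$. All three terms are at least $\lambda-\gamma(q_l)$. For the first this follows from $\lambda-Y\le\gamma(q_j)\le\gamma(q_l)$, and for the others from the last two inequalities. Finally, $h'_l-\lambda\le0\le\beta(q_l)$.

In both cases $h'$ satisfies (5), and $2h'_l\ge2X\ge\lambda$. Hence the design of $\tau$ carries $\varphi_i-\varphi_j$. □

*Proof of Proposition 3.* Let $\mathcal D_{ij}$ contain all concatenations of at most nine designs from Claim 2 that cover steps $i+1,\dots,j$. This family has polynomial size. By Claim 1, it serves the steps between any two consecutive stops $i,j$ without increasing the price.

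An *anchor* at position $l$ is a node of $Z_l$ together with a number $g\in\Gamma$. For each $\lambda$ it specifies a vector $\varphi_l$, with entry $g$ at that node and $\lambda-g$ at the other. Every stop other than $0$ and $n$ is described by an anchor.

Fix anchors at positions $i<j$ and a design in $\mathcal D_{ij}$. The vector $\varphi_i-\varphi_j$ is affine in $\lambda$. By flow integrality, the integers $\lambda$ for which the design carries it form an interval, which linear programming finds. The ends of all these intervals divide the integers into polynomially many ranges, and within a range the same designs join the same anchors. For every range and every pair of anchors, compute a cheapest sequence of designs that joins the pair through intermediate anchors. This is a shortest path problem.

Output $\mathcal D_{0n}$ and all concatenations of a member of $\mathcal D_{0i}$, one of the computed sequences from $i$ to $j$ (empty if $i=j$), and a member of $\mathcal D_{jn}$. A flow with no inner stop is served by $\mathcal D_{0n}$. For any other flow, take its first and last inner stops and the range containing its $\lambda$. □

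### 3.2 Decomposition of Reduced Networks

A set of at most one arc has *depth* 0. A set has depth at most $k+1$ if it is the disjoint union of two sets of depth at most $k$, or a chain of any number of such sets. We call $(G,T)$ *reduced* if every nonempty connected set of non-terminal nodes has at least three neighbors.

**Proposition 4.** *If $(G,T)$ is reduced, then $E$ has bounded depth, and a corresponding decomposition can be found in polynomial time.*

#### 3.2.1 A Bound on the Pathwidth

Two node sets *touch* if they intersect or are joined by an edge.

**Lemma 2.** *Let $A_1,A_2,A_3$ be disjoint connected node sets. There are no $3r^2$ pairwise disjoint connected sets that each touch all of $A_1,A_2,A_3$.*

*Proof.* Suppose there are, and shrink each of them to a minimal such set $Y$. Then $Y$ is disjoint from two of the $A_i$. This is clear if $|Y|=1$. Otherwise take two leaves of a spanning tree of $Y$. By minimality, each is the only node of $Y$ touching some $A_i$, and the two indices differ. The set $Y$ avoids these $A_i$, since a node of $Y\cap A_i$ and its neighbor in $Y$ would both touch $A_i$.

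We may therefore assume that $r^2$ of the sets avoid $A_2$ and $A_3$. Their union with $A_1$ is connected. In this union contract each of the $r^2$ sets to a marked node, and take a minimal tree containing all marked nodes. Every leaf is marked, and every marked node is adjacent to $A_2$ and $A_3$.

If the tree has more than $r$ leaves, then $r$ leaves, the rest of the tree, $A_2$ and $A_3$ give a $K_{3,r}$ minor. Otherwise at most $r$ paths cover the tree. One of them contains $r$ marked nodes and gives a $DF_r$ minor. □

The next lemma is close to results of Dang (2018) on 3-connected graphs of large pathwidth. We give a direct proof of the form we need.

**Lemma 3.** *If $(G,T)$ is reduced, then $G$ has bounded pathwidth.*

*Proof.* Graphs excluding a fixed planar minor have bounded treewidth, Robertson and Seymour (1986). Since $DF_r$ is planar, $G$ has a tree decomposition with bags of size at most $w=w(r)$. For a node set $X$, let $N(X)$ be its set of outside neighbors and $\mathrm{pw}(X)$ the pathwidth of $G[X]$. A *region* is a connected set with at most $2w$ neighbors.

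*Step 1. If $|N(X)|\le k$ and $\mathrm{pw}(X)\ge\psi+2kw$ with $\psi\ge0$, then $X$ contains a region of pathwidth at least $\psi$.*

Root the decomposition, select a bag containing each node of $N(X)$, and close the selection under lowest common ancestors. At most $2k$ bags are selected, and every remaining subtree is adjacent to at most two of them. Delete the nodes of the selected bags from $G$. Every component is a region that lies in $X$ or avoids $X$. The deletion lowers $\mathrm{pw}(X)$ by at most $2kw$, so one component is as required.

*Step 2. Let $C$ be a region with $\psi=\mathrm{pw}(C)-22w^2\ge0$, and let $y,y'\in C$. Then some region in $C$ of pathwidth at least $\psi$ is avoided by a $y$–$y'$ path in $G[C]$.*

Among the inclusion-minimal regions in $C$ of pathwidth at least $\psi$, take a maximal disjoint collection $R_1,\dots,R_k$. Step 1, applied to $R_i$ minus one node, gives $\mathrm{pw}(R_i)\le\psi+6w^2$.

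Suppose every $R_i$ meets every $y$–$y'$ path in $G[C]$. Number the $R_i$ in the order in which they occur on one such path after each has been contracted. No edge and no component of $C\setminus\bigcup_iR_i$ joins two nonconsecutive $R_i$, since we could then bypass one in between.

Let $K$ be such a component, and assign it to the least $i$ for which it is adjacent to $R_i$. Put $R_{k+1}=\emptyset$. All neighbors of $K\setminus(N(R_i)\cup N(R_{i+1}))$ lie in $N(C)\cup N(R_i)\cup N(R_{i+1})$. Step 1 and the maximality of the collection give $\mathrm{pw}(K)<\psi+12w^2+4w$.

Let $S_i$ be the union of $R_i$ and the components assigned to $i$. Deleting $N(R_i)$ separates $R_i$ from these components, so $\mathrm{pw}(S_i)<\psi+12w^2+6w$. Concatenate path decompositions of $S_1,\dots,S_k$, and add $N(R_{i+1})\cap S_i$ to all bags for $S_i$ and $S_{i+1}$. This gives $\mathrm{pw}(C)<\psi+12w^2+10w\le\psi+22w^2$, a contradiction.

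*Step 3. Let $C$ be a region with $N(C)\ne\emptyset$ and $\mathrm{pw}(C)\ge44w^3$. There are a region $C'\subseteq C$ with $\mathrm{pw}(C')\ge\mathrm{pw}(C)-44w^3$ and a connected set $Y\subseteq C\setminus C'$ adjacent to every node of $N(C)$.*

For each node of $N(C)$ choose a neighbor in $C$. Start with $Y=\{y\}$ for one chosen node $y$, and obtain $C'$ from Step 2 with $y'=y$. For each further chosen node, take a path in $G[C]$ from $Y$ to it. If the path meets $C'$, apply Step 2 to $C'$ and the first and last nodes of the path in $C'$. This reroutes the path around a smaller region, which becomes $C'$. Add the path to $Y$. Step 2 is used at most $2w$ times.

*Step 4.* Suppose $\mathrm{pw}(V)\ge p+2pw+132r^2w^3$, and put $\rho=3r^2$. Step 1 gives a region $C_0\subseteq V\setminus T$ of pathwidth at least $44w^3\rho$. Step 3 gives regions $C_0\supseteq\dots\supseteq C_\rho$ and connected sets $Y_j\subseteq C_j\setminus C_{j+1}$ adjacent to all of $N(C_j)$.

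There are three disjoint paths from $N(C_0)$ to $N(C_\rho)$ in $G-C_\rho$. Otherwise Menger's theorem gives a separator $S$ of size at most two. The component of $G-S$ containing $C_\rho$ then lies in $C_0$, contrary to $(G,T)$ being reduced. Each of the three paths meets every $N(C_j)$. Hence the $\rho$ disjoint sets $Y_j$ touch all three, contrary to Lemma 2. □

#### 3.2.2 A Bound on the Depth

**Claim 3.** *If $A\subseteq F$ and $\partial A\subseteq\partial F$, then intersecting a decomposition of $F$ with $A$ gives a decomposition of $A$ of no greater depth.*

*Proof.* Let $F'$ be a part of $F$. A node of $V(A\cap F')$ outside $\partial F'$ is outside $\partial F$, and hence outside $\partial A$. Thus $\partial(A\cap F')\subseteq\partial F'$, and induction applies. A chain remains a chain with the same sets $Z_l$. □

For $X\subseteq E$ put $Z(X)=(T\cup V(X))\cap V(E\setminus X)$. The function

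$$f(X)=|Z(X)|=|T\cup V(X)|+|V(E\setminus X)|-|T\cup V(E)|$$

is submodular. Given an ordering $e_1,\dots,e_m$ of the arcs, write $E_i=\{e_1,\dots,e_i\}$. The next claim is a known linear version of the linked decompositions of Thomas (1990); see Kanté *et al.* (2023).

**Claim 4.** *If $G$ has bounded pathwidth, we can find in polynomial time an ordering with the following properties. All $f(E_i)$ are at most a bounded number $\omega$. For all $i<j$, there are $\min_{i\le l\le j}f(E_l)$ disjoint undirected paths from $Z(E_i)$ to $Z(E_j)$ using only $E_j\setminus E_i$. A path may be a single node.*

*Proof.* A path decomposition of fixed width can be found in polynomial time, Bodlaender (1996). Ordering the arcs along it makes $f(E_i)$ at most $p$ plus the bag size.

Suppose the paths do not exist for $i,j$. Let $X$ minimize $f$ subject to $E_i\subseteq X\subseteq E_j$, which is a minimum cut problem. By Menger's theorem, $f(X)<f(E_l)$ for all $i\le l\le j$. Move the arcs of $X\setminus E_i$ ahead of those of $E_j\setminus X$, keeping the order within both sets.

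For $i<l\le j$, the prefix ending with $e_l$ becomes $E_l\cap X$ or $E_l\cup X$. By submodularity and the choice of $X$, both have value at most $f(E_l)$. One new prefix is $X$ itself. Hence $\sum_lf(E_l)$ decreases and the maximum does not increase. We repeat this at most $m\omega$ times. □

The following induction is in the style of the factorization of path decompositions by Bojańczyk and Pilipczuk (2016). Lemma 2 is what allows interfaces of only two nodes.

*Proof of Proposition 4.* Take the ordering given by Lemma 3 and Claim 4. We show by downward induction on $k=\omega+1,\dots,0$ that $E_j\setminus E_i$ has bounded depth whenever $f(E_l)\ge k$ for all $i<l<j$. The case $k=0$ is the proposition. For $k=\omega+1$ the set has at most one arc.

For smaller $k$, let $l_0<\dots<l_n$ be the indices strictly between $i$ and $j$ with $f(E_l)=k$. If there are none, induction applies directly. Otherwise it applies to the two end sets and to the *segments* $S_a=E_{l_a}\setminus E_{l_{a-1}}$. Put $W_a=Z(E_{l_a})$, and take $k$ disjoint paths from $W_0$ to $W_n$ as in Claim 4. Every path meets every $W_a$, so $W_a$ consists of one node from each path.

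A *block* is a set $S_{a+1}\cup\dots\cup S_b$. Its *interior* consists of its nodes outside $W_a\cup W_b$. Interior nodes are not terminals, and all their arcs lie in the block. Call the block *bad* if some component of its interior touches three of the paths.

Disjoint blocks have disjoint interiors. By Lemma 2, at most $3r^2\binom k3$ pairwise disjoint blocks are bad. Scan the segments from left to right, and close a block as soon as it becomes bad. After its last segment is removed, it is empty or not bad. Thus $S_1\cup\dots\cup S_n$ is a union of boundedly many segments and blocks that are not bad.

Consider a block $S_{a+1}\cup\dots\cup S_b$ that is not bad. Label all arcs incident with an interior component by the set of paths which that component touches. Label each remaining arc by the set of paths containing its ends. Every label has at most two paths, so there are boundedly many labels. It suffices to bound the depth of the set $F$ of arcs with one label.

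For $a\le c\le b$, let $Z_c$ consist of the nodes of $W_c$ on the paths of this label. No node of $V(F)$ lies on another path, so $V(F)\cap W_c\subseteq Z_c$. All arcs at an interior node have the same label. Therefore

$$\partial F\subseteq Z_a\cup Z_b,\qquad \partial(F\cap S_c)\subseteq\partial S_c\quad(a<c\le b).$$

By Claim 3, the parts $F\cap S_c$ have bounded depth. For these parts, a node in the intersection in (1) at index $c$ lies in $W_c$. It also lies in $V(F)$ or in $Z_a$, and hence it lies in $Z_c$. Thus $F$ is a chain of parts of bounded depth. Every step of the construction takes polynomial time. □

### 3.3 The Fully Polynomial Time Approximation Scheme

*Proof of Theorem 2.* Suppose first that $(G,T)$ is reduced. Work upward through the decomposition of Proposition 4, using products for unions and Proposition 3 for chains. The depth is bounded, so we obtain a complete family for $E$ in polynomial time. A maximum flow computation tests whether a member carries $b$. If the optimum is at most $B$, then the cheapest member that carries $b$ yields an optimal flow. If no such member has price at most $B$, then no feasible flow costs at most $B$.

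If $(G,T)$ is not reduced, let $C$ be an inclusion-minimal nonempty connected set of non-terminals with at most two neighbors. It can be found by enumerating separators of size at most two. Let $J$ be the subnetwork formed by the arcs incident with $C$. If $|N(C)|\le1$, every feasible flow restricts to a circulation on $J$, and we delete $C$.

Let now $N(C)=\{v,v'\}$. Declare $v$, $v'$ and one node of $C$ to be the terminals of $J$. By the minimality of $C$, this network is reduced. We compute a complete family for it as above, with $p=3$. We then replace $J$ by arcs $(v,v')$ and $(v',v)$. For each new arc $e$, let $u_e(j)$ be the largest flow in its direction that a member of price at most $j$ can carry. The arc has capacity $u_e(B)$ and cost $c_e(x)=\min\{j:x\le u_e(j)\}$.

By completeness, every feasible flow of cost at most $B$ transfers to the new network at no greater cost. Conversely, we can cancel opposite flows on the two new arcs and route the remainder through a stored design at no greater cost.

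The new graph is a minor of the old one and has fewer nodes. Neither the number of arcs nor the total capacity increases, and each new arc is described by $B+1$ numbers. After at most $|V|$ such replacements the network is reduced. □

For $0<\epsilon\le1$ the scheme has three steps.

Step 1) By bisection and maximum flow computations, find the least integer $\tau\ge0$ for which some feasible flow has $c_e(x_e)\le\tau$ on every arc. If none exists, report infeasibility. If $\tau=0$, output such a flow.

Step 2) Put $\mu=\epsilon\tau/m$, $\bar c_e(x)=\lfloor c_e(x)/\mu\rfloor$, and $B=\lfloor m^2/\epsilon\rfloor$.

Step 3) Output an optimal flow for the costs $\bar c$, computed by Theorem 2.

The optimal value satisfies $\tau\le\mathrm{OPT}\le m\tau$. An optimal flow thus has rounded cost at most $\lfloor\mathrm{OPT}/\mu\rfloor\le B$, and Step 3 returns a flow $x$. Its true cost is

$$\sum_ec_e(x_e)\le\mu\sum_e\bar c_e(x_e)+m\mu\le\mathrm{OPT}+\epsilon\tau\le(1+\epsilon)\,\mathrm{OPT}.$$

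The running time is polynomial in the input size and $1/\epsilon$. This proves Theorem 1(a).

### 3.4 Lot-sizing with Supplier Selection

Consider LSSS with periods $1,\dots,n$. Let $d_{ij}$ be the total demand in periods $i$ through $j$. Take nodes $o_i,k_i,q_i$ for every period, and send $d_{1n}$ units from $o_1$ to $q_n$ over the following arcs.

- Each supplier in period $i$ gives an arc $(o_i,k_i)$ with its capacity and cost.
- The arc $(k_i,q_i)$ has the production capacity and cost of period $i$.
- The arc $(o_i,o_{i+1})$ carries the quantity not yet bought. It is free and has capacity $d_{i+1,n}$, which rules out shortages.
- The arc $(q_i,q_{i+1})$ carries the cumulative production $x$. It has capacity $d_{1n}$, and its cost is that of holding $\max\{0,x-d_{1i}\}$ units.

Feasible flows correspond to integral LSSS plans of the same cost. The graph is a ladder with subdivided rungs, so it has no $K_4$ minor and hence no $K_{3,3}$ or $DF_3$ minor. Theorem 1(a) with $r=3$ and $p=2$ therefore contains the FPTAS result of Klabjan (2008) for LSSS. It still applies if sourcing and production in each period are replaced by any two-terminal series-parallel network with costs satisfying A1.

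Proposition 2 also describes a lot-sizing model. The path carries inventory, the arcs from $s$ are purchases, and the arcs to $t$ are sales. Thus there is no FPTAS, unless P = NP, once purchases and sales both have capacities and set-up costs, storage is bounded, and only the total sales are prescribed.
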